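# A Capacity Threshold for Online Monitoring of Dependent Dynamic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitoring system observes $M$ of $N$ units in each cycle and tries to select the most severe ones. Collaborative models describe the units as mixtures of $K$ canonical trajectories. We determine how this dependence affects the rate of regret when the mixtures and the form of the trajectories are both unknown. The answer changes at $M=K$. For $M\ge K$ and generic mixtures, we give one policy whose regret on every sequence of health conditions is bounded by a full-observation forecasting term plus a one-time learning term. For abrupt and for smooth progression, it attains the minimax rate of an observer who knows the mixtures and sees all $N$ units. For $M<K$, the minimax rate equals that of unrelated units, even when the mixtures are known. For example, with $J$ stages of progression and well-separated units, the regret is of order $J$ above the threshold and $\sqrt{JT}$ below it. Rates are up to logarithmic factors, for a fixed population.

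## 1. Introduction

Consider $N$ patients or machines whose conditions change over $T$ cycles. Only $M<N$ of them can be examined in a cycle, and the examinations should go to the units in the worst condition. An unexamined unit may deteriorate unnoticed. If the units are unrelated, some capacity must therefore be spent, indefinitely, on units that appear healthy.

Dependence offers a way to avoid this expense. Kosolwattana et al. (2023) model each unit as a mixture of $K$ canonical trajectories and propose a collaborative upper confidence bound algorithm. They state a regret bound of order $\sqrt T$, assuming that each trajectory follows one fixed regression on known features and that alternating least squares is suitably initialized. They leave more general dynamics for future work. The question behind their study is when the monitored units can stand in for the unmonitored ones.

If the membership vectors were known, any $K$ linearly independent units would determine the others. Unknown memberships raise three difficulties. First, when $M=K$, the values observed in one cycle satisfy no linear relation, so the dependence must be learned by comparing different cycles. Second, these comparisons contain forecasting errors of unknown size. Third, accurate measurements of a unit are affordable only while it is close to being selected.

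This paper resolves these difficulties. Its contributions are as follows.

- For $M\ge K$, we prove a regret bound that holds for every sequence of conditions (Theorem 1). The policy is not told the memberships, the change points, the time scale or the gaps. The rank-$K$ model need only hold approximately.
- We show that $M=K$ is a sharp threshold (Theorem 2). At or above it, monitoring attains the minimax rates of full observation. Below it, dependence does not improve the rates at all.
- We show that the term in Theorem 1 that pays for learning the memberships cannot be removed (Proposition 1).

Section 2 reviews related work. Section 3 presents the policy and the results. Section 4 applies them to a model of cognitive decline, and Section 5 concludes. Proofs are in the appendices.

## 2. Literature Review

### 2.1 Modeling of Dependent Processes

Lin et al. (2018a) developed collaborative regression with canonical models and membership vectors. Lin et al. (2018b) used it for selective sensing, and Kosolwattana et al. (2023) added exploration. Low-rank bandits such as those of Jedra et al. (2024) have a fixed reward matrix and observed contexts. There, low rank improves the dimension factor in a $\sqrt T$ bound. Khosravi and Huo (2026) study low-rank bandits with a moving subspace. Jin et al. (2026) use recent rewards as features for a hidden Markov state, an idea related to the anchors used below.

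### 2.2 Adaptive Monitoring of Changing Units

Garivier and Moulines (2011) showed that abrupt changes force regret of order $\sqrt T$ even with large gaps. Jia et al. (2023) and Suk (2024) determined worst-case rates for smooth changes. Krishnamurthy and Gopalan (2021) gave instance-dependent bounds under a known drift limit. Suk (2024) gave gap-dependent bounds when some arm remains safe throughout.

The closest results are those of Mukherjee and Maillard (2019) and Komiyama et al. (2024), who obtain improved guarantees by assuming that changes affect all arms together. Here, visibility of changes follows from the rank. The policy also learns to predict the unmonitored units, so it need not explore them again at every exchange. This is what yields the full-observation rate for smooth dynamics.

### 2.3 Multi-Armed Bandit and Estimation Techniques

The policy combines several known ideas:

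- accuracy levels (Auer 2002) and successive acceptance and rejection (Bubeck et al. 2013);
- comparison of window lengths (Lepski 1990, Goldenshluger and Nemirovski 1997);
- estimation by pairwise tests (Birgé 1983);
- rechecking at decreasing rates (Lykouris et al. 2018, Gupta et al. 2019);
- division of data into disjoint covering layers (Varadarajan and Xiao 2012, Russo and Van Roy 2013).

The additional step is to test each candidate dependence both against observations and against its own forecasts from different windows. This makes the damage from a bad forecast proportional to the best forecasting scale at that cycle, although that scale is unknown.

## 3. Method

| Notation | Meaning |
|---|---|
| $\mu_t\in[-1,1]^N$ | Mean conditions in cycle $t$; larger is more severe |
| $C\in\mathbb R^{N\times K}$ | Membership matrix, with rows $c_i^\top$ and $K\le N$ |
| $C_B$ | Rows of $C$ indexed by $B$ |
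| $\Delta_t$ | $M$th largest entry of $\mu_t$ minus the $(M+1)$th largest |
| $D(\varepsilon)$ | Number of cycles with $\Delta_t\le\varepsilon$ |
| $p$ | Number of polynomial terms in a local forecast |

### 3.1 Problem Statement

The sequence $\mu_1,\dots,\mu_T$, with $T\ge4$, is fixed and unknown. In cycle $t$ the policy selects a set $S_t$ of $M$ units and observes $y_{t,i}=\mu_{t,i}+\xi_{t,i}$ for $i\in S_t$. The noises are independent standard normal variables. The regret is

$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_{|S|=M}\sum_{i\in S}\mu_{t,i}-\sum_{i\in S_t}\mu_{t,i}\Big].$$

In the collaborative model, $\mu_t=Cz_t$, where $z_t\in\mathbb R^K$ holds the canonical trajectories. Call $C$ *generic* if its rows are distinct and every $K$ of them are linearly independent. Almost every matrix is generic. For such a matrix, define

$$\gamma(C)=\max_{i,\ |B|=K}\|c_i^\top C_B^{-1}\|_1\ \ge 1 .$$

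We measure how predictable the sequence is at each cycle. Given $C$ and $p$, let $n_t$ be the largest $n\le t$ for which some $\mathbb R^K$-valued polynomial $P$ of degree less than $p$ satisfies

$$\|\mu_s-CP(s)\|_\infty\le n^{-1/2}\qquad\text{for all }t-n<s\le t. \tag{1}$$

The value $n=1$ always qualifies, and so does every $n\le n_t$. The *forecasting scale* is $e_t=n_t^{-1/2}$. It reflects jumps, curvature and departures from rank $K$.

An observer who sees every unit and is told $n_t$ can forecast $\mu_t$ to within about $e_t$ by local regression. That observer loses about $e_t$ when $\Delta_t$ is at most about $e_t$, and nothing otherwise. Our benchmark is therefore

$$F(\Lambda)=\sum_{t=1}^T e_t\,\mathbf 1\{\Delta_t\le\Lambda e_t\}.$$

### 3.2 The Anchor-and-Audit Framework

The policy takes as inputs $N,M,K,p,T$ and a bound $\gamma\ge\gamma(C)$, with $M\ge K$. Its modeling phase forecasts $K$ frequently monitored units, called anchors, from windows of several lengths. Its monitoring phase learns the linear maps from anchors to other units and checks them by randomized audits.

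### 3.3 Anchor-Based Health Modeling

Set

$$\lambda=4\log(NpT),\qquad a=\gamma\lambda(8Np)^{2p+1},\qquad \varepsilon_\ell=a2^{-\ell},\qquad d=1+K\tbinom NK .$$

Let $\ell_0$ be the first level with $\varepsilon_\ell\le1$, and $L$ the first with $\varepsilon_\ell\le T^{-1/2}$. Then $1\le\ell_0\le L$ and $\varepsilon_L\ge1/T$.

For each cycle $t$ and level $0\le\ell\le L$, form a feature vector $x_{t,\ell}\in\mathbb R^d$. It has one constant coordinate equal to 1 and one block of $K$ coordinates for each $K$-set of units.

1. Let $B$ be the $K$ units monitored most often in the cycles $t-4^\ell<s<t$, breaking ties by index.
2. For each unit in $B$, fit a polynomial of degree less than $p$ to its observations in these cycles by least squares. Evaluate it at $t$ and clip to $[-1,1]$. Use 0 if there are fewer than $p$ observations.
3. Put these forecasts in block $B$ and zeros in the other blocks.

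Let $\mathcal W$ be the grid of vectors in $[-\gamma,\gamma]^d$ whose coordinates are multiples of $1/(KT)$. Call $w\in\mathcal W$ *coherent* at $(t,\ell)$ if

$$|w^\top x_{t,\ell}-w^\top x_{t,k}|\le2\varepsilon_k\qquad\text{for all }0\le k\le\ell .$$

Call cycle $t$ *clean* at level $\ell$ if $4^\ell\le n_t$, or equivalently $ae_t\le\varepsilon_\ell$. The policy can check coherence, but it does not know which cycles are clean.

**Lemma 1.** *There are $w_1,\dots,w_N\in\mathcal W$, determined by $C$, such that the following hold for all $i,t,\ell$ with probability at least $1-1/T$.*

*(a) If $t$ is clean at level $\ell$, then $w_i$ is coherent at $(t,\ell)$ and $|w_i^\top x_{t,\ell}-\mu_{t,i}|\le\varepsilon_\ell$.*

*(b) If $t$ is not clean at level $\ell$ but $w_i$ is coherent at $(t,\ell)$, then $|w_i^\top x_{t,\ell}-\mu_{t,i}|\le6ae_t$.*

### 3.4 Exploration Strategy for Health Monitoring

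#### 3.4.1 Estimating One Unit at One Accuracy

Set

$$\rho=\frac1{4\gamma^2dT^2},\qquad m=\Big\lceil d\log_2\Big(1+\frac{T(K+1)}\rho\Big)\Big\rceil,\qquad \chi=6\sqrt m,$$

$$b=40NL\log(NL|\mathcal W|T^2),\qquad h_\ell=b\varepsilon_\ell^{-2},\qquad\delta_\ell=\chi\varepsilon_\ell .$$

Each pair $(i,\ell)$ with $\ell_0\le\ell\le L$ has its own *auditor*. Within an auditor, write $x_t=x_{t,\ell}$. The auditor files the cycles in which it is called into layers $j=1,2,\dots$. Layer $j$ has the matrix $V_j=\rho I+\sum x_sx_s^\top$, summed over its current members.

For $w,w'\in\mathcal W$, their *witness* in a layer is its first cycle $s$ with $|(w-w')^\top x_s|>4\varepsilon_\ell$. Let $Z_s$ indicate that this auditor is granted an audit in cycle $s$, and let $\pi_s$ be the conditional probability of that event. An audit reveals $y_{s,i}$. If both vectors are coherent at $(s,\ell)$, the witness casts the vote

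$$v_s(w,w')=\frac{Z_s}{\pi_s}\,\operatorname{sgn}\big((w-w')^\top x_s\big)\operatorname{sgn}\Big(y_{s,i}-\tfrac12(w+w')^\top x_s\Big).$$

Otherwise it casts

$$v_s(w,w')=\varepsilon_\ell\big(\mathbf 1\{w\text{ coherent}\}-\mathbf 1\{w'\text{ coherent}\}\big).$$

In both cases $v_s(w,w')=-v_s(w',w)$.

**Algorithm 1 (auditor $(i,\ell)$, called in cycle $t$).**

1. Let $j_t$ be the first layer with $x_t^\top V_j^{-1}x_t>1$. An empty layer always satisfies this.
2. Say that $w$ *qualifies* if its total vote over the witnesses in layers $1,\dots,j_t-1$ is positive against every $w'\in\mathcal W$ with $|(w-w')^\top x_t|>5\sqrt m\,\varepsilon_\ell$.
3. Report $w^\top x_t$ for a qualifying $w$, or 0 if there is none.
4. File $t$ in layer $j_t$. Request an audit with probability $\pi_t=(NL)^{-1}\min\{1,h_\ell/j_t\}$.

An *error* is a report that differs from $\mu_{t,i}$ by more than $\delta_\ell$. Let $G_{i,\ell}$ be the sum of $e_t$ over the calls to this auditor that are not clean at level $\ell$.

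**Lemma 2.** *Suppose the calls in each cycle are determined by earlier cycles. Each auditor's requested probabilities sum to at most $mh_\ell(1+\log T)/(NL)$. With probability at least $1-2/T$, every auditor makes at most*

$$2mh_\ell+29\,maG_{i,\ell}/\varepsilon_\ell$$

*errors.*

The bound on audits does not depend on the dynamics. Poor forecasts affect only the bound on errors, and they affect it linearly.

#### 3.4.2 Selecting the Monitored Units

The policy keeps a set $I$ of accepted units and a set $O$ of open units. An $M$-set $S$ is *admissible* if $I\subseteq S\subseteq I\cup O$.

**Algorithm 2 (Anchor-and-Audit, cycle $t$).**

1. Set $I=\emptyset$ and $O=\{1,\dots,N\}$.
2. For $\ell=\ell_0,\dots,L$, as long as $O\ne\emptyset$:
   - Call auditor $(i,\ell)$ for each $i\in O$.
   - With $k=M-|I|$, let $u_k\ge u_{k+1}$ be the $k$th and $(k+1)$th largest reports.
   - Move units with reports above $u_{k+1}+2\delta_\ell$ from $O$ to $I$. Delete units with reports below $u_k-2\delta_\ell$ from $O$.
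3. Grant at most one audit, each with its requested probability. These probabilities sum to at most 1.
4. If $(i,\ell)$ is granted, monitor a set that contains $i$ and was admissible at the start of level $\ell$. Otherwise monitor a set that is admissible at the end of Step 2.

If $u_k-u_{k+1}>2\delta_\ell$, all open units are decided. Otherwise the units ranked $k$ and $k+1$ both stay open. Hence $0<k<|O|$ whenever $O\ne\emptyset$, and every step is well defined. Level $\ell\le L+1$ is *reached* if $O\ne\emptyset$ after the preceding levels.

**Lemma 3.** *Suppose no error occurs before level $\ell$ in cycle $t$. If level $\ell$ is reached, then $\Delta_t\le12\delta_\ell$, and every set admissible at its start has regret at most $12M\delta_\ell$. If it is not reached, the final admissible set is optimal.*

### 3.5 Regret Analysis

**Theorem 1.** *Let $M\ge K$. There is a number $1\le\Lambda\le\big(\gamma N^K(Np)^p\log T\big)^{c_0}$, with $c_0$ universal, such that the following holds. For every sequence $\mu_t\in[-1,1]^N$ and every generic $C$ with $\gamma(C)\le\gamma$, Algorithm 2 satisfies*

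$$R_T\le\Lambda\,F(\Lambda)+\Lambda\inf_{0<\varepsilon\le1}\Big\{\frac1\varepsilon+\varepsilon D(\varepsilon)\Big\}. \tag{2}$$

The first term is the full-observation benchmark. In the second, the cost $1/\varepsilon$ of learning to accuracy $\varepsilon$ is paid once, however often the most severe units change.

To establish optimality, we consider two classes of sequences in $[-1,1]^N\cap\mathcal U$, where $\mathcal U$ is a subspace. Both have an integer time scale $\tau$. Both limit near-ties by a margin condition of the kind used by Combes and Proutiere (2014):

$$D(\varepsilon)\le AT\varepsilon^\alpha\qquad\text{for all }\varepsilon\ge\tau^{-1/2}. \tag{3}$$

- **Abrupt progression.** The horizon splits into at most $T/\tau$ intervals. On each, $\mu_t$ is a $\mathcal U$-valued polynomial of degree less than $p$. Condition (3) holds for a given $\alpha\ge0$.
- **Smooth progression.** We have $\mu_t=f(t/\tau)$ for some $f:[0,T/\tau]\to\mathcal U$ with $\|f^{(k)}\|_\infty\le1$ for $0\le k\le\beta$. Here $\beta$ is an integer with $1\le\beta\le p$. Condition (3) holds with $\alpha=1$, which is the exponent produced by crossings at nonzero speed.

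For either class, define four minimax regrets.

| | Subspace $\mathcal U$ | Units observed |
|---|---|---|
| $\mathcal R^{\rm full}$ | Range of a known $C$ | All $N$ |
| $\mathcal R^{\rm known}$ | Range of a known $C$ | The selected $M$ |
| $\mathcal R^{\rm unknown}$ | Range of an unknown generic $C'$ with $\gamma(C')\le\gamma$ | The selected $M$ |
| $\mathcal R^{\rm none}$ | All of $\mathbb R^N$ | The selected $M$ |

For generic $C$ and $\gamma\ge\gamma(C)$, we have $\mathcal R^{\rm full}\le\mathcal R^{\rm known}\le\mathcal R^{\rm unknown}\le\mathcal R^{\rm none}$. Below, $\approx$ and $\tilde O$ hide powers of $\log T$ and constants that do not depend on $T$ or $\tau$.

**Theorem 2.** *Fix a generic $C$ and $\gamma\ge\gamma(C)$. Let $A$ and $\tau_0$ be sufficiently large constants, and let $\tau_0\le\tau\le T/3$. Then $\mathcal R^{\rm unknown}\approx\mathcal R^{\rm full}$ if $M\ge K$, and $\mathcal R^{\rm known}\approx\mathcal R^{\rm none}$ if $M<K$. The common rates are as follows.*

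| | $M\ge K$ | $M<K$ |
|---|---|---|
| Abrupt | $T\tau^{-(1+\alpha)/(2+\alpha)}$ | $T\tau^{-1/2}$ |
| Smooth | $T\tau^{-2\beta/(2\beta+1)}+T^{1/3}$ | $T\tau^{-2/3}$ |

*Algorithm 2 attains both rates for $M\ge K$ without knowing the class, $\tau$, $A$, $\alpha$ or $\beta$.*

Below the threshold, neither a larger $\alpha$ nor a larger $\beta$ improves the rate. A similarity graph on the memberships cannot improve it either, because the lower bounds hold when $C$ is known.

On individual sequences, unknown memberships do have a price.

**Proposition 1.** *Let $2\le K\le M$ and $p\ge2$, and let $C$ be generic. For all large $T$ there are an affine path $z_t$ and a generic $C'=C+O(T^{-1/3})$ with the following properties. Both $\mu_t=Cz_t$ and $\mu_t=C'z_t$ have $F(\Lambda)=O(\Lambda)$ and $D(\varepsilon)=O(T\varepsilon+1)$. Every policy, even one that knows the path, has regret $\Omega(T^{1/3})$ on one of them.*

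On these instances the first term of (2) is $\tilde O(1)$ and the second is $\tilde O(T^{1/3})$. The second term is therefore necessary.

### 3.6 Issues in Implementing the Algorithm

The rank need not be known. Algorithm 2 can be run with $M$ in place of $K$, since the weights in Lemma 1 can be padded with zeros. If no bound on $\gamma(C)$ is available, $\gamma=\log T$ is valid for each fixed generic $C$ once $T$ is large.

The results are statistical. The search over $\mathcal W$ takes time polynomial in $T$ for a fixed population, but exponential in $d$. The factor $\Lambda$ is large, and we make no claim of optimality in $N$, $K$, $p$ or $\gamma$. In particular, dependence may still improve these factors when $M<K$.

## 4. Application to a Model of Cognitive Decline

This section is analytical and reports no experiments. Kosolwattana et al. (2023) simulate three quadratic canonical trajectories, with memberships drawn from a Gaussian mixture. Such memberships are generic almost surely, so the threshold is three examinations per cycle. Take $K=p=3$.

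**One stage of decline.** Here $e_t=t^{-1/2}$. For $M\ge3$, Theorem 1 gives regret $\tilde O(\sqrt T)$ with no condition on initialization. It gives $\tilde O(T^{1/3})$ when $D(\varepsilon)=O(T\varepsilon+1)$.

**Several stages with unknown onsets.** Suppose there are $J\ge3$ quadratic stages. For $\alpha=1$, the minimax rate is $J^{2/3}T^{1/3}$ with three examinations and $\sqrt{JT}$ with two. If all gaps are at least $\Delta$, three examinations give $\tilde O(J/\Delta)$. For a small constant $\Delta$, two still require $\Omega(\sqrt{JT})$. These last two statements are proved in Appendix D.

**Smooth decline of unknown form.** With three bounded derivatives and a long horizon, the regret per cycle is of order $\tau^{-6/7}$ with three examinations and $\tau^{-2/3}$ with two.

## 5. Conclusion

The value of low-rank dependence in monitoring is governed by whether the capacity reaches the rank. When it does, one adaptive policy attains the minimax rates of full observation for abrupt and smooth progression. When it does not, the rates are those of unrelated units. A computationally efficient policy satisfying (2), and the optimal dependence on the population size, remain open.

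## Appendix A. Proof of Lemma 1

Let $w_i$ have constant coordinate 0 and block $B$ equal to $c_i^\top C_B^{-1}$, rounded toward zero to the grid. Rounding changes each $w_i^\top x_{t,\ell}$ by at most $1/T$.

Fix a clean pair $(t,\ell)$. Put $n=4^\ell$, and let $P$ satisfy (1). If $n<4Np$, the error in (a) is at most $\gamma+1\le an^{-1/2}$. So assume $n\ge4Np$.

**Anchors are observed often.** The window has $n-1$ cycles and $M(n-1)$ observations. The $M-1$ most monitored units account for at most $(M-1)(n-1)$ of them. The $M$th most monitored unit therefore has at least $(n-1)/N\ge n/(2N)$ observations. Since $K\le M$, so does every anchor.

**The design is well conditioned.** Let $\mathcal T$ be the observation times of an anchor $j$. Put $\phi_s=(1,u_s,\dots,u_s^{p-1})^\top$, where $u_s=(t-s)/n$, and let $k=\lfloor|\mathcal T|/p\rfloor\ge n/(4Np)$.

Taking every $k$th element of $\mathcal T$ gives $k$ disjoint $p$-tuples. Within a tuple, the nodes $u_s\in[0,1]$ are at least $1/(4Np)$ apart. Each Lagrange basis polynomial of the tuple thus has coefficient $\ell_1$-norm at most $(8Np)^{p-1}$. Hence, for every $\theta\in\mathbb R^p$,

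$$\|\theta\|_2^2\le p(8Np)^{2p-2}\sum_{s\text{ in the tuple}}(\theta^\top\phi_s)^2 .$$

Summing over the tuples gives

$$\sum_{s\in\mathcal T}\phi_s\phi_s^\top\succeq n(8Np)^{-2p}I. \tag{4}$$

**Noise.** For fixed $t,\ell,j$ and $0\le r<p$, consider $\sum_s\mathbf 1\{j\in S_s\}u_s^r\xi_{s,j}$ over the window. Its coefficients lie in $[0,1]$ and are chosen before the corresponding noise. Its absolute value therefore exceeds $\lambda\sqrt n$ with probability at most $2e^{-\lambda^2/2}$. There are at most $T^2Np$ such sums, so with probability at least $1-1/T$ none exceeds its bound.

**Forecast error.** On this event, (1) shows that each coordinate of $\sum_{s\in\mathcal T}\phi_s(y_{s,j}-c_j^\top P(s))$ is at most $(1+\lambda)\sqrt n$ in absolute value. By (4), the fitted value at $t$ is within $E_0n^{-1/2}$ of $c_j^\top P(t)$, where $E_0=\sqrt p\,(1+\lambda)(8Np)^{2p}$. The clipped forecast is thus within $(E_0+1)n^{-1/2}$ of $\mu_{t,j}$.

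Also, (1) gives $|c_i^\top C_B^{-1}\mu_{t,B}-\mu_{t,i}|\le(\gamma+1)n^{-1/2}$. Including the rounding error,

$$|w_i^\top x_{t,\ell}-\mu_{t,i}|\le\gamma(E_0+4)n^{-1/2}\le\varepsilon_\ell .$$

Every level $k\le\ell$ is also clean, so coherence follows from $\varepsilon_\ell+\varepsilon_k\le2\varepsilon_k$. This proves (a).

For (b), let $k<\ell$ be the last clean level. It exists because level 0 is clean, and it satisfies $\varepsilon_k<2ae_t$. Coherence and (a) bound the error by $3\varepsilon_k\le6ae_t$. ∎

## Appendix B. Proof of Lemma 2

Fix an auditor, and write $\varepsilon,h,G$ for $\varepsilon_\ell,h_\ell,G_{i,\ell}$.

**Layers are small.** Each insertion into layer $j$ at least doubles $\det V_j$. The determinant starts at $\rho^d$ and never exceeds $(\rho+T(K+1))^d$. Each layer therefore has at most $m$ members, and

$$\sum_t\pi_t\le\frac m{NL}\sum_{j\le T}\frac hj\le\frac{mh(1+\log T)}{NL}.$$

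**Witnesses exist.** Let $u=w-w'$ with $w,w'\in\mathcal W$. Then $\rho\|u\|_2^2\le T^{-2}\le\varepsilon^2$. For $j<j_t$ we have $x_t^\top V_j^{-1}x_t\le1$, so the Cauchy–Schwarz inequality gives

$$(u^\top x_t)^2\le u^\top V_ju\le\varepsilon^2+m\max_{s\text{ in layer }j}(u^\top x_s)^2 .$$

If $|u^\top x_t|>5\sqrt m\,\varepsilon$, every layer $j<j_t$ therefore already contains a witness for the pair.

**Expected votes.** Whether $s$ is a witness, its layer, $\pi_s$ and coherence are all determined before the audit draw in cycle $s$. Let $\bar v_s$ be the conditional mean of $v_s(w_i,w')$ at that moment. If both vectors are coherent, then $\bar v_s=2\Phi(\zeta_s)-1$, where $\Phi$ is the standard normal distribution function and

$$\zeta_s\ge\tfrac12|(w_i-w')^\top x_s|-|w_i^\top x_s-\mu_{s,i}|.$$

Work on the event of Lemma 1.

- At a clean witness, $w_i$ is coherent. If $w'$ is not, the vote is $\varepsilon$. If it is, then $\zeta_s\ge\varepsilon$, and $\bar v_s\ge\varepsilon/2$ because $\varepsilon\le1$.
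- At an unclean witness, $\varepsilon<ae_s$. If either vector is incoherent, the vote is at least $-\varepsilon$. Otherwise Lemma 1(b) and $|2\Phi(x)-1|\le|x|$ give $\bar v_s\ge-6ae_s$.

Any $J$ witnesses thus satisfy

$$\sum\bar v_s\ge J\varepsilon/2-7aG. \tag{5}$$

**Concentration.** We use the following form of the inequality of Freedman (1975). A martingale started at zero, with increments at most $R$ and total conditional variance at most $V$, ever reaches $x>0$ with probability at most $\exp\{-x^2/(2V+2Rx/3)\}$.

Fix $w'$ and an integer $J$ with $h\le J\le T$. Sum $\bar v_s-v_s(w_i,w')$, in time order, over the witnesses in layers $1,\dots,J$. This is a martingale with at most $J$ nonzero increments. At each witness, $1/\pi_s\le H:=NLJ/h$. We may therefore take $R=2H$ and $V=JH$. The probability of reaching $J\varepsilon/4$ is at most

$$\exp\{-J\varepsilon^2/(40H)\}=\exp\{-b/(40NL)\}.$$

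A union bound over auditors, $w'$ and $J$ gives total probability at most $1/T$.

**Counting errors.** Outside the two exceptional events, take a call with $J=j_t-1\ge h$ and $J>28aG/\varepsilon$. By (5), the total vote of $w_i$ against each rival in Step 2 is at least $J\varepsilon/4-7aG>0$. So $w_i$ qualifies. By antisymmetry, every qualifying $w$ has $|(w-w_i)^\top x_t|\le5\sqrt m\,\varepsilon$. If the call is clean, the report is within $6\sqrt m\,\varepsilon=\delta_\ell$ of $\mu_{t,i}$.

An error therefore requires an unclean call or $j_t\le1+h+28aG/\varepsilon$. There are at most $aG/\varepsilon$ calls of the first kind and $m(1+h+28aG/\varepsilon)$ of the second. Since $h\ge1$, the bound follows. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Suppose an optimal set $S^*$ is admissible at the start of an error-free level $r$. Then $S^*\cap O$ consists of $k$ best open units. A newly accepted unit has a strictly larger mean than $|O|-k$ open units, so it belongs to $S^*$. A deleted unit has a strictly smaller mean than $k$ open units, so it does not. Hence $S^*$ stays admissible.

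The remaining open units have reports in $[u_k-2\delta_r,u_{k+1}+2\delta_r]$. Their means therefore differ by at most $6\delta_r=12\delta_{r+1}$. Every admissible set differs from $S^*$ by at most $M$ exchanges of open units, which gives the regret bound. If $O\ne\emptyset$, it contains one unit in $S^*$ and one outside, which bounds $\Delta_t$.

For $\ell=\ell_0$, both bounds are trivial because $12\delta_{\ell_0}>2$. ∎

**Proof of Theorem 1.** Fix $\varepsilon\in(0,1]$. Let $\ell^*$ be the first level with $6\delta_{\ell^*}\le\varepsilon$, or $L$ if no level up to $L$ satisfies this. In both cases $\ell^*\ge\ell_0$ and $1/\varepsilon_{\ell^*}\le12\chi/\varepsilon$. Let $E_\ell$ count the cycles with an error at level $\ell$, and set

$$Y=\sum_{\ell=\ell_0}^{\ell^*}\varepsilon_\ell E_\ell,\qquad\Gamma=696\,NLma\chi .$$

*Step 1: poor forecasts are charged to the benchmark or to coarser errors.* Consider an unclean call at level $\ell\le\ell^*$ in cycle $t$. If $\Delta_t\le\Gamma e_t$, then $e_t$ is a term of $F(\Gamma)$.

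Otherwise $\Delta_t>\Gamma e_t>12\chi\varepsilon_\ell$. By Lemma 3, an error occurred at an earlier level of this cycle. Let $k$ be the first such level. Lemma 3 at level $k$ gives $\Delta_t\le12\chi\varepsilon_k$, and hence $e_t\le12\chi\varepsilon_k/\Gamma$. Summing over cycles,

$$G_{i,\ell}\le F(\Gamma)+12\chi Y/\Gamma .$$

*Step 2: the resulting inequality for $Y$ closes.* On the event of Lemma 2,

$$Y\le\sum_{\ell\le\ell^*}\sum_i\Big(\frac{2mb}{\varepsilon_\ell}+29maG_{i,\ell}\Big)\le\frac{4Nmb}{\varepsilon_{\ell^*}}+29NLma\,F(\Gamma)+\frac Y2 .$$

Therefore

$$Y\le\frac{8Nmb}{\varepsilon_{\ell^*}}+58NLma\,F(\Gamma). \tag{6}$$

*Step 3: regret.* In each cycle, find the first level $\ell\le\ell^*$ with an error or a granted audit. If there is one, the monitored set was admissible at the start of that level. By Lemma 3, its regret is at most $12M\chi\varepsilon_\ell$.

Errors thus contribute at most $12M\chi Y$. By the first part of Lemma 2, audits contribute at most $24M\chi mb(1+\log T)/\varepsilon_{\ell^*}$ in expectation.

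In the remaining cycles, Lemma 3 at level $\ell^*+1$ bounds the regret by $6M\delta_{\ell^*}\mathbf 1\{\Delta_t\le6\delta_{\ell^*}\}$. If $6\delta_{\ell^*}\le\varepsilon$, these terms sum to at most $M\varepsilon D(\varepsilon)$. Otherwise $\ell^*=L$, and they sum to at most $6M\chi\varepsilon_LT\le6M\chi/\varepsilon_L$.

The exceptional event of Lemma 2 contributes at most $4M$. Adding these bounds, using (6) and the monotonicity of $F$, gives (2) with $\Lambda\ge\Gamma$ a fixed polynomial in $N,L,m,a,b,\chi$ and $\log T$. Since $d\le1+N^K$, this $\Lambda$ has the stated size. ∎

## Appendix D. Proof of Theorem 2

By the ordering of the four minimax regrets, it suffices to bound $\mathcal R^{\rm unknown}$ from above and $\mathcal R^{\rm full}$ from below when $M\ge K$. When $M<K$, it suffices to bound $\mathcal R^{\rm none}$ from above and $\mathcal R^{\rm known}$ from below.

### D.1 Upper Bounds for $M\ge K$

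For every $\varepsilon>0$,

$$F(\Lambda)\le\sum_te_t\mathbf 1\{e_t>\varepsilon\}+\varepsilon D(\Lambda\varepsilon). \tag{7}$$

In the $k$th cycle of a polynomial piece, $e_t\le k^{-1/2}$. With $J$ pieces, the sum in (7) is at most $2J/\varepsilon$. Taking $J\le T/\tau$ and $\varepsilon=\tau^{-1/(2+\alpha)}$ in (2), (3) and (7) gives the abrupt rate. If all gaps are at least $\Delta$, taking $\varepsilon=\Delta/(2\Lambda)$ gives $\tilde O(J/\Delta)$.

In the smooth class, Taylor's theorem gives error at most $(n/\tau)^\beta$ on a window of length $n$. Hence $e_t\le\max\{t^{-1/2},2\tau^{-\beta/(2\beta+1)}\}$. Take $\varepsilon=\max\{T^{-1/3},2\tau^{-\beta/(2\beta+1)}\}$. The sum in (7) is at most $2/\varepsilon$, and the regret is $\tilde O(1/\varepsilon+T\varepsilon^2)$, as claimed.

### D.2 Upper Bounds Without Dependence

These follow from standard methods.

*Abrupt class.* With $k$ arms and rewards in $[0,1]$, the algorithm Exp3.S tuned to $H$ has expected regret $O(\sqrt{kHT\log(kT)})$ against any arm sequence with fewer than $H$ switches (Auer et al. 2002, Corollary 8.3). Treat the $M$-sets as arms. Clip observations at $\pm(1+\lambda)$ and rescale; clipping changes each mean by $O(1/T)$.

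On each piece, every pairwise difference of means is identically zero or has fewer than $p$ zeros. Some optimal sequence therefore has $O(T/\tau)$ switches, and the regret is $\tilde O(T\tau^{-1/2})$.

*Smooth class.* Restart every $n=\lfloor\tau^{2/3}\rfloor$ cycles. Within a block, each mean moves by at most $n/\tau\le n^{-1/2}$. Give a unit with $k$ observations in the block an index equal to their average plus $2\lambda/\sqrt k$, or $+\infty$ if $k=0$. Monitor the $M$ largest indices. With probability at least $1-1/T$, all averages are within $2\lambda/\sqrt k$ of the current means.

Pair each monitored unit outside an optimal set with an omitted unit of that set. The loss of a pair is at least $\Delta_t$ and at most $\min\{2,4\lambda/\sqrt k\}$, where $k$ is the monitored unit's count. Summing over $k$, a block with smallest gap $\Delta$ costs $\tilde O(1/\max\{\Delta,n^{-1/2}\})$.

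Gaps within a block differ by at most $2n^{-1/2}$. The total regret is therefore

$$\tilde O\Big(\sqrt n+\frac1n\sum_t\frac1{\max\{\Delta_t,n^{-1/2}\}}\Big)=\tilde O(T\tau^{-2/3}),$$

where the last step applies (3) to dyadic ranges of $\Delta_t$.

### D.3 Tools for the Lower Bounds

**A line across a change of ranking.** We construct $z^0,v\in\mathbb R^K$, an $M$-set $S$ and $c>0$ such that $\mu(g)=C(z^0+gv)$ has the following properties for $|g|\le1$.

1. $\|\mu(g)\|_\infty\le1/2$.
2. Every pairwise difference of coordinates is a nonzero multiple of $g$ or is bounded away from zero. In particular, the gap is at least $c|g|$.
3. The set $S$ is optimal for $g<0$ and is not optimal for $g>0$.
4. If $M<K$, then $C_Sv=0$. If $M\ge K\ge2$, then $z^0\ne0$.

Choose $z^1$ so that the coordinates of $Cz^1$ are distinct, and let $S$ be its top set.

If $M<K$, choose $v\ne0$ with $C_Sv=0$. Since $Cv\ne0$, we may choose the sign of $v$ so that $c_i^\top v>0$ for some $i\notin S$. If $M\ge K$, put $v=z^2-z^1$, where $z^2$ is close to $-z^1$ and, when $K\ge2$, linearly independent of $z^1$.

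In both cases $S$ eventually ceases to be optimal along the ray $z^1+sv$, $s\ge0$. Let $z^0$ be the first point at which the top set changes. All pairwise differences are nonzero affine functions of $s$. Shrinking $v$, and then scaling both vectors down, gives the four properties.

A scalar path $g_t\in[-1,1]$ now defines the instance $\mu_t=\mu(g_t)$. It satisfies $D(\varepsilon)\le\#\{t:|g_t|\le\varepsilon/c\}$.

**A two-point bound.** Let $\mu,\mu'$ be two instances and $\mathcal I$ a set of $n$ cycles. Suppose that on $\mathcal I$ every set other than $S$ loses at least $\delta$ under $\mu$, while $S$ loses at least $\delta$ under $\mu'$.

Apply the Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$ to each event $E=\{S_t\ne S\}$ (Lattimore and Szepesvári 2020, Theorem 14.2). With the chain rule for relative entropy, the two expected regrets on $\mathcal I$ satisfy

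$$R_{\mathcal I}+R'_{\mathcal I}\ge\tfrac12n\delta\,e^{-\mathrm{KL}},\qquad \mathrm{KL}=\tfrac12\,\mathbb E_\mu\sum_{t\le\max\mathcal I}\ \sum_{i\text{ observed}}(\mu_{t,i}-\mu'_{t,i})^2. \tag{8}$$

For scalar paths $g,g'$ under full observation, $\mathrm{KL}=O\big(\sum_t(g_t-g'_t)^2\big)$. When $M<K$ and only the selected units are observed, property 4 gives

$$\mathrm{KL}=O\Big(\sum_{t\le\max\mathcal I}(g_t-g'_t)^2\,\mathbb P_\mu(S_t\ne S)\Big). \tag{9}$$

**Blocks.** Fix a policy and take $\lfloor T/(3\tau)\rfloor$ consecutive blocks of $3\tau$ cycles. We modify a base path one block at a time, in order, keeping the candidate with the larger expected regret in that block. Later choices do not affect earlier regret. The lower bounds for the blocks therefore add.

### D.4 Lower Bounds for Abrupt Progression

The base path is $g_t=-1$. Each block will contain at most three constant pieces and end at the base value.

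*Full observation.* Put $\delta=\tau^{-1/(2+\alpha)}$. Set $g_t=-\delta$ or $g_t=+\delta$ on the first $\lfloor\delta^{-2}\rfloor\le\tau$ cycles of the block. Then $\mathrm{KL}=O(1)$, so (8) gives regret $\Omega(1/\delta)$ per block. The total is $\Omega(T\tau^{-(1+\alpha)/(2+\alpha)})$.

At most $T\delta^\alpha$ cycles have $|g_t|=\delta$, and the others have $|g_t|=1$. So (3) holds when $A$ is large.

*Capacity $M<K$.* We use the argument of Garivier and Moulines (2011). If the base path has regret at least $\sqrt\tau$ in the block, keep it. Otherwise, take $\lfloor\sqrt\tau\rfloor$ disjoint runs of $\lfloor\sqrt\tau\rfloor$ cycles in the first third of the block. One of them has expected regret at most 2, so $\sum_t\mathbb P(S_t\ne S)\le2/c$ on that run.

Set $g'_t=+1$ on the run. By (9), $\mathrm{KL}=O(1)$, and (8) gives regret $\Omega(\sqrt\tau)$. The total is $\Omega(T\tau^{-1/2})$. All gaps in this construction are at least $c$, so (3) holds for large $A$.

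### D.5 Lower Bounds for Smooth Progression

Write $u=t/\tau$ and use the base path $g^0(u)=-c_1\sin(2\pi u/3)$. It crosses zero upward at the midpoint $u_*$ of each block. Let $\psi$ be a smooth function with values in $[0,1]$, supported on $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. For $\tau^{-1/2}\le\delta\le1$, put $\omega=\delta^{1/\beta}$ and consider the candidates

$$g^\pm(u)=g^0(u)\pm c_2\delta\,\psi\big((u-u_*)/\omega\big).$$

The derivatives of the added term up to order $\beta$ are $O(c_2)$. Choose $c_1$ small and then $c_2$ much smaller. Every resulting path meets the derivative bounds. Its slope is bounded away from zero near the zeros of $g^0$, and its value is bounded away from zero elsewhere. Hence $D(\varepsilon)=O(T\varepsilon+T/\tau)$, and (3) holds for large $A$.

For a small constant $c_3$, let $\mathcal I$ be the cycles with $u_*-c_3\delta\le u\le u_*$. There are $\Omega(\delta\tau)$ of them. On them, $g^-\le-c_2\delta$ and $g^+\ge c_2\delta/2$. By (8), the block costs $\Omega(\tau\delta^2)$ whenever $\mathrm{KL}=O(1)$.

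*Full observation.* Here $\mathrm{KL}=O(\tau\omega\delta^2)$. Taking $\delta=\tau^{-\beta/(2\beta+1)}$ gives total regret $\Omega(T\tau^{-2\beta/(2\beta+1)})$.

For the other term, compare the two paths $g_t^\pm=t/(2T)\pm T^{-1/3}$. Both belong to the smooth class. On the first $\lfloor T^{2/3}\rfloor$ cycles they have opposite signs and magnitude at least $T^{-1/3}/2$, and $\mathrm{KL}=O(1)$. So (8) gives $\Omega(T^{1/3})$.

*Capacity $M<K$.* Return to the block construction with $\delta=\tau^{-1/3}$. Let $R^-$ be the regret in the block under $g^-$. On $[u_*-\omega,u_*]$ we have $g^-\le-c_4\delta$ for a constant $c_4>0$. Each departure from $S$ there costs $\Omega(\delta)$, so (9) gives $\mathrm{KL}=O(\delta R^-)$.

Either $R^-\ge1/\delta$, or $\mathrm{KL}=O(1)$ and (8) applies. In both cases the block costs $\Omega(\tau^{1/3})$. The total is $\Omega(T\tau^{-2/3})$. ∎

## Appendix E. Proof of Proposition 1

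Use the line of Appendix D.3, with $g_t=t/T-1/2$ and $z_t=z^0+g_tv$. Some unit $i\notin S$ overtakes a unit of $S$ at $g=0$. Put $\delta=T^{-1/3}$, and obtain $C'$ by replacing $c_i$ with $c_i+\delta z^0/\|z^0\|_2^2$.

For large $T$, the matrix $C'$ is generic and the means lie in $[-1,1]$. Only the mean of unit $i$ changes, and it changes by $\delta(1+O(|g_t|))$.

In both instances, each pairwise difference is affine in $g_t$, with either its slope or its value bounded away from zero. So $D(\varepsilon)=O(T\varepsilon+1)$. Also $e_t=t^{-1/2}$. For $t\le T/4$ the gap is bounded below, so these cycles contribute $O(\Lambda)$ to $F(\Lambda)$. The other cycles contribute at most $2T^{-1/2}D(2\Lambda T^{-1/2})=O(\Lambda)$.

For a small constant $c_5$, let $\mathcal I$ be the $\Omega(\delta T)$ cycles with $-2c_5\delta\le g_t\le-c_5\delta$. Under $C'$, the set $S$ loses at least $\delta/2$ on $\mathcal I$. Under $C$, every other set loses $\Omega(\delta)$ in every cycle up to the end of $\mathcal I$.

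Since $i\notin S$, the divergence in (8) is $O(\delta R_T)$, where $R_T$ is the regret under $C$. Either $R_T\ge1/\delta$, or (8) shows that one of the two regrets is $\Omega(T\delta^2)$. Both bounds are $\Omega(T^{1/3})$. ∎
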